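# Minimax identification of the market graph with an indifference zone: pairwise tests lose a factor of up to two

Claude

*Autonomous unpublished manuscript*

**Abstract:** The market graph is usually identified by testing each pair of stocks separately. Kalyagin, Koldanov and Pardalos proved that in the sign similarity network binomial tests are optimal among unbiased procedures built from the signs of single pairs. We determine how much the maximal risk can be reduced when both restrictions are removed. The loss is additive, with the same weights for all pairs, and every similarity is at distance at least $\Delta$ from the threshold. Let $\varepsilon_n$ be the minimax risk for one pair and $n$ observations. For $N$ stocks, no procedure has maximal risk below $\lfloor N^2/4\rfloor\varepsilon_n$. For a fixed threshold $p_0>1/2$, with $\Delta\to0$ and $n\Delta^2\to\infty$, this bound is attained asymptotically, uniformly in $N$, by procedures that examine triples of stocks. The best pairwise procedure then has maximal risk asymptotic to $\binom N2\varepsilon_n$. For $p_0<1/2$ the minimax constant lies between $\lfloor N^2/4\rfloor$ and $N^2/4$, while the pairwise constant is a Turán number, apart from a sequence of excluded thresholds. For $p_0=1/2$ the answer changes at the scale $\Delta=n^{-1/4}$. Parallel results are proved for the Gaussian Pearson correlation network with a nonzero threshold.

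## 1. Introduction

Network models describe a stock market through the similarities between its stocks. The *market graph* keeps the pairs whose similarity exceeds a threshold. Since similarities are estimated from a finite sample, the observed graph contains wrong edges, and one wants their number to be small.

The market graph goes back to Boginski, Butenko and Pardalos [1]. Its identification was treated as a multiple decision problem, in the sense of Lehmann [2], in [3]. For the sign similarity network, Kalyagin, Koldanov and Pardalos [4] proved that simultaneous binomial tests minimize the additive risk among unbiased procedures in which the decision on a pair uses only the signs of that pair. This theory is developed further in [5], [6]. Confidence sets for graphs are studied in [7]. To our knowledge, the minimax risk over all procedures has not been determined for either the sign similarity network or the Pearson correlation network.

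The closest minimax results concern variable selection with Hamming loss. Coordinatewise selectors are shown to be nearly minimax in [8]. This extends to Gaussian observations with arbitrary correlations, because that class contains the independent case. The exact minimax selector for independent observations and known sparsity is found in [9]. Gains from a known sparse dependence structure are surveyed in [10].

A market network differs from these models. The correlation between the statistics of two adjacent edges is determined by the similarities under test. If all three edges of a triangle are near a threshold $p_0\ne1/2$, their statistics cannot be independent.

In this paper we show that this constraint fixes the minimax constant. The problem for $N$ stocks is as hard as $N^2/4$ problems for one pair, up to rounding and a factor $1+o(1)$. Pairwise procedures can pay for all $\binom N2$ pairs. The results assume equal loss weights for all pairs and a shrinking indifference zone that is wide compared with $n^{-1/2}$, or with $n^{-1/4}$ when $p_0=1/2$. The number of stocks may grow at any rate.

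The lower bound comes from a market with two sectors. The main work is to construct a procedure for which no market is asymptotically worse than this one, up to the same rounding. Its analysis adapts the degree counting in the classical proof of Mantel's theorem [11] to graphs that may contain triangles. The indifference zone formulation is that of Bechhofer [12], and our auxiliary estimates are ordinary regression adjustments.

Sections 2–4 give the model, the risk and the notion of optimality. Section 5 constructs the procedures. Section 6 proves the main theorems. Section 7 treats the Pearson correlation network, and Section 8 summarizes the results and their limits.

## 2. Market graph identification problem with an indifference zone

Let $X=(X_1,\dots,X_N)$, $N\ge2$, have zero expectations. Put $s_i=1$ if $X_i>0$ and $s_i=-1$ otherwise. We assume $Es_i=0$ for all $i$, which is equivalent to the sign symmetry conditions of [4].

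The sign similarity of two stocks is $p^{i,j}=P(s_i=s_j)$. The reference market graph consists of the pairs with $p^{i,j}>p_0$, where $0<p_0<1$. We work on the scale
$$\gamma_{ij}=Es_is_j=2p^{i,j}-1,\qquad \gamma_0=2p_0-1 .$$

Let $\Delta>0$ be such that $\gamma_\pm=\gamma_0\pm\Delta$ lie in $(-1,1)$. The interval $(\gamma_-,\gamma_+)$ is the *indifference zone*. Let $\mathcal P$ be the class of all distributions as above for which no $\gamma_{ij}$ lies in this zone. The problem is to identify the reference graph from independent observations $X(1),\dots,X(n)$ with an unknown distribution $P\in\mathcal P$.

## 3. Multiple decision framework

A procedure $\delta$ is a family of possibly randomized tests $\varphi_{ij}$, $i<j$, where $\varphi_{ij}=1$ means that the edge is included. Each test may use the whole sample. The procedure is *pairwise* if $\varphi_{ij}$ uses only the observations of $X_i$ and $X_j$.

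A false inclusion costs $a>0$ and a false exclusion costs $b>0$. Counting each pair once, the additive risk is
$$Risk(P,\delta)=\sum_{i<j}R_{ij},\qquad 
R_{ij}=\begin{cases}aP(\varphi_{ij}=1),&\gamma_{ij}\le\gamma_-,\\ bP(\varphi_{ij}=0),&\gamma_{ij}\ge\gamma_+.\end{cases}$$

Let $U$ be uniform on $(-1,1)$ and independent of the sample, and put
$$T_{ij}=\frac1n\Big(\sum_{t=1}^n s_i(t)s_j(t)+U\Big).$$
The distribution of $T=T_{ij}$ depends only on $\gamma=\gamma_{ij}$ and has monotone likelihood ratio. Denote it by $P_\gamma$, and write $P_\pm$ for $P_{\gamma_\pm}$. Define
$$F_-(c)=aP_-(T>c),\qquad F_+(c)=bP_+(T\le c).$$
There is a unique $c_n$ with $F_-(c_n)=F_+(c_n)$. We denote the common value by $\varepsilon_n$.

The test $1\{T>c_n\}$ is a likelihood ratio test, so it is Bayes for some prior weights $\lambda,1-\lambda\in(0,1)$ on $\gamma_-,\gamma_+$. Let $q_\pm$ be the distribution of a sequence $y$ of $n$ independent signs with mean $\gamma_\pm$. Then every randomized test $\varphi$ based on $y$ satisfies
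$$\lambda aE_-\varphi+(1-\lambda)bE_+(1-\varphi)\ \ge\ \sum_y\min\{\lambda a\,q_-(y),(1-\lambda)b\,q_+(y)\}=\varepsilon_n. \tag{1}$$

Let $\delta^0$ be the procedure with tests $1\{T_{ij}>c_n\}$. It is the procedure $\delta^{Sg}$ of [4], with randomization and a particular significance level. By monotonicity, it has $R_{ij}\le\varepsilon_n$ for every pair and every $P\in\mathcal P$.

## 4. Concept of optimality

We compare procedures by their maximal risk. Put
$$\mathcal R=\inf_\delta\sup_{P\in\mathcal P}Risk(P,\delta),$$
and let $\mathcal R^{pair}$ be the same infimum over pairwise procedures. Unbiasedness is not required. In particular, $\delta^{Sg}$ has maximal risk at least $\mathcal R^{pair}$ for every choice of significance levels.

In asymptotic statements $\gamma_0,a,b$ are fixed, $n\to\infty$, and $\Delta$ depends on $n$. We use two conditions:

- **(A)** $\Delta\to0$ and $n\Delta^2\to\infty$.
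- **(B)** Either $\gamma_0\ne0$, or $n\Delta^4\to\infty$.

All symbols $o(\cdot)$, $O(\cdot)$ and $\sim$, and the words "for large $n$", are uniform in $N$ and in $P\in\mathcal P$, unless a bound on $N$ is stated.

We use two classical results.

**Turán's theorem** [11]. Split $N$ vertices into $r$ groups of sizes as equal as possible, and let $t_r(N)$ be the number of pairs in different groups. A graph on $N$ vertices with no clique of size $r+1$ has at most $t_r(N)$ edges.

The case $t_2(N)=\lfloor N^2/4\rfloor$ is Mantel's theorem. Comparison with a random partition gives $t_r(N)\ge(1-1/r)\binom N2$.

**Moderate deviations.** For each $n$, let $\bar\xi$ be the mean of $n$ independent copies of a centered random vector $\xi$ of fixed dimension, whose law may depend on $n$. Suppose that $\sup_nEe^{c|\xi|}<\infty$ for some $c>0$ and that $\mathrm{Cov}\,\xi\to C$. Under (A), $\bar\xi/\Delta$ satisfies the large deviation principle with speed $n\Delta^2$ and rate $I(x)=\sup_\vartheta(\vartheta^\top x-\vartheta^\top C\vartheta/2)$.

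This is the Gärtner–Ellis theorem [13, Theorem 2.3.6], since $\Delta^{-2}\ln Ee^{\Delta\vartheta^\top\xi}\to\vartheta^\top C\vartheta/2$.

## 5. Multiple decision procedures based on triples of stocks

Put
$$\sigma^2=1-\gamma_0^2,\quad \Lambda=\frac{n\Delta^2}{\sigma^2},\quad h=\frac{\Delta}{\Lambda},\quad \eta=\frac{\Delta(|\gamma_0|+\Delta)}{20},\quad \eta_0=(1-\gamma_0^2)\eta .$$
Under (A) one has $h=o(\Delta)$. Under (A) and (B) one has $n\eta^2\to\infty$.

Fix $L>0$. Our procedures have the form
$$\varphi_{ij}=1\{T_{ij}>c_n+hz_{ij}\},\qquad |z_{ij}|\le L, \tag{2}$$
where the shift $z_{ij}$ is computed with the help of the other stocks. The first lemma describes the effect of a shift.

**Lemma 1.** *Assume (A).*

*(a) $c_n=\gamma_0+o(\Delta)$ and $\ln\varepsilon_n\sim-\Lambda/2$.*

*(b) $F_\pm(c_n+hz)=(e^{\pm z}+o(1))\varepsilon_n$, uniformly for $z$ in bounded sets.*

*(c) Assume also (B). Then $P_\gamma(T<\gamma_-)=o(\varepsilon_n)$ uniformly for $\gamma\ge\gamma_+$, and $P_\gamma(T\le c_n+hL)=o(\varepsilon_n)$ uniformly for $\gamma\ge\gamma_++\eta_0$. Likewise $P_\gamma(T>\gamma_+)=o(\varepsilon_n)$ for $\gamma\le\gamma_-$, and $P_\gamma(T>c_n-hL)=o(\varepsilon_n)$ for $\gamma\le\gamma_--\eta_0$.*

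**Proof.** Note that $U/n=o(\Delta)$. By moderate deviations, for any sequence $\gamma\to\gamma_0$ and any fixed $x>0$,
$$\ln P_\gamma(T\le\gamma-x\Delta)\sim\ln P_\gamma(T>\gamma+x\Delta)\sim-x^2\Lambda/2. \tag{3}$$
Thus $\ln F_\pm(\gamma_0+x\Delta)\sim-(1\mp x)^2\Lambda/2$ for $|x|<1$. Since $F_+$ increases and $F_-$ decreases, (a) follows.

For (b), fix $z$ and let $f_\pm$ be the density of $P_\pm$. It is constant on cells of length $2/n$ centered at $2V/n-1$, $V=0,\dots,n$. For cells at distance $o(\Delta)$ from $\gamma_0$, the logarithm of the ratio of consecutive values is
$$\ln\Big(\frac{n-V}{V+1}\cdot\frac{1+\gamma_\pm}{1-\gamma_\pm}\Big)=\pm(2+o(1))\frac{\Delta}{\sigma^2}.$$
A shift by $hz$ changes $V$ by $\sigma^2z/(2\Delta)+O(1)$. Hence
$$f_\pm(t+hz)/f_\pm(t)\to e^{\pm z}\quad\text{whenever } t=\gamma_0+o(\Delta). \tag{4}$$

By (3) and (a), for each fixed $x>0$ we have $F_+(c-x\Delta)=o(F_+(c))$ at both $c=c_n$ and $c=c_n+hz$. This remains true for $x=x_n\to0$ slowly enough. Integrating (4) over $[c_n-x_n\Delta,c_n]$ gives $F_+(c_n+hz)/F_+(c_n)\to e^z$. The convergence is uniform on bounded sets, because these functions are monotone in $z$ and the limit is continuous. The argument for $F_-$ is the same.

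The first bound in (c) follows from monotonicity and (3) with $x=2$. For the second, put $p=(1+\gamma)/2$ and $p_+=(1+\gamma_+)/2$. For large $n$, on the event $T\le c_n+hL$ the number $V$ of sign coincidences is at most $np_+$. On this event
$$\frac{dP_\gamma}{dP_+}\le\Big(\frac p{p_+}\Big)^{np_+}\Big(\frac{1-p}{1-p_+}\Big)^{n(1-p_+)}\le e^{-2n(p-p_+)^2}\le e^{-n\eta_0^2/2}\to0$$
by Pinsker's inequality. By (b), the event has $P_+$-probability $O(\varepsilon_n)$. The other two bounds are proved in the same way. ∎

Now fix a pair $(i,j)$ and a third stock $k$. Let $\hat u$ be the mean of $s_i(t)s_k(t)$ over the times with $s_i(t)=s_j(t)$, and let $\hat v$ be its mean over the other times. An empty mean is zero. Define
$$g_i^\pm=\frac{1+\gamma_\pm}2\hat u+\frac{1-\gamma_\pm}2\hat v,\qquad g_j^\pm=\frac{1+\gamma_\pm}2\hat u-\frac{1-\gamma_\pm}2\hat v. \tag{5}$$
These are estimates of $\gamma_{ik}$ and $\gamma_{jk}$ under the assumption $\gamma_{ij}=\gamma_\pm$. The definition is symmetric in $i$ and $j$. We say that

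- $k$ *supports* the sign $+$ if both $g_i^+$ and $g_j^+$ are within $3\eta$ of the set $\{\gamma_-,\gamma_+\}$;
- $k$ *refutes* the sign $+$ if at least one of them lies in $(\gamma_-+3\eta,\gamma_+-3\eta)$.

The same terms are used for the sign $-$, with $g_i^-$ and $g_j^-$.

**Voting procedure $\delta^V$.** Let $\tau_{ij}$ be the number of stocks that support $+$ minus the number that support $-$. Use (2) with
$$z_{ij}=-\operatorname{artanh}(\theta\tau_{ij}/N),\qquad \theta=\tanh L. \tag{6}$$

**Refutation procedure $\delta^R$.** Use (2) with $z_{ij}=-L$ if some stock refutes $-$ and none refutes $+$. Take $z_{ij}=L$ if some stock refutes $+$ and none refutes $-$. Otherwise take $z_{ij}=0$.

Both procedures use only signs. The numbers $\hat u,\hat v$ are functions of the three pairwise coincidence counts, so $O(nN^2+N^3)$ operations suffice once $c_n$ is known.

For the analysis, define the *critical graph* $B=B_+\cup B_-$ of a distribution $P\in\mathcal P$ by
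$$B_+=\{(i,j):\gamma_+\le\gamma_{ij}\le\gamma_++\eta_0\},\qquad B_-=\{(i,j):\gamma_--\eta_0\le\gamma_{ij}\le\gamma_-\}.$$
Under (A) and (B), Lemma 1(c) shows that every procedure of the form (2) satisfies
$$R_{ij}=o(\varepsilon_n)\quad\text{for }(i,j)\notin B. \tag{7}$$

For $(i,j)\in B_+$, put $A_{ij}=\{\gamma_-\le T_{ij}\le c_n+hL\}$. Call a stock $k$ *bad* if $|g_i^+-\gamma_{ik}|>2\eta$ or $|g_j^+-\gamma_{jk}|>2\eta$. For $(i,j)\in B_-$, put $A_{ij}=\{c_n-hL<T_{ij}\le\gamma_+\}$, and define bad stocks with $g^-$ in place of $g^+$.

By Lemma 1(c), an error on a pair $(i,j)\in B$ outside the event $A_{ij}$ has probability $o(\varepsilon_n)$. For large $n$, the event $A_{ij}$ implies $T_{ij}\in[\gamma_-,\gamma_+]$.

**Lemma 2.** *Assume (A) and (B).*

*(a) For large $n$ the following holds. If $T_{ij}\in[\gamma_-,\gamma_+]$ and $k$ supports one of the signs, then the differences $D_l=g_l^+-g_l^-$, $l=i,j$, satisfy*
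$$10\eta\le|D_l|\le2\Delta-10\eta. \tag{8}$$
*They are positive if $\gamma_0>0$. Both estimates for the opposite sign are at distance at least $7\eta$ from $\{\gamma_-,\gamma_+\}$.*

*(b) If $(i,j)\in B$, then $P(A_{ij}\cap\{k\text{ is bad}\})=o(\varepsilon_n)$, uniformly in $i,j,k$.*

**Proof.** (a) Let $x,g_i,g_j$ be the values of $\gamma_\pm,g_i^\pm,g_j^\pm$ for the supported sign. All three equal $\gamma_0+O(\Delta)$. From (5),
$$g_i+g_j=(1+x)\hat u,\qquad D_i=2\Delta\frac{g_j-xg_i}{1-x^2},\qquad D_j=2\Delta\frac{g_i-xg_j}{1-x^2}.$$

If $\gamma_0<-1/3$, the first identity contradicts $\hat u\ge-1$ for large $n$, so no stock supports a sign.

If $\gamma_0\ge-1/3$ and $\gamma_0\ne0$, then $D_l/\Delta\to2\gamma_0/(1+\gamma_0)$. This limit has the sign of $\gamma_0$, and its modulus lies in $[|\gamma_0|,1]$. Since $10\eta/\Delta\to|\gamma_0|/2$, we get (8).

If $\gamma_0=0$, then $|g_i|$ and $|g_j|$ equal $\Delta+O(\Delta^2)$. Hence $|D_l|\sim2\Delta^2=40\eta$, and (8) holds again.

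Finally, each $g_l$ is within $3\eta$ of one endpoint of the zone, and the endpoints are $2\Delta$ apart. After a displacement satisfying (8), it is at distance at least $7\eta$ from both.

(b) Take $(i,j)\in B_+$; the other case is the same. Put
$$u=E(s_is_k\mid s_is_j=1),\qquad v=E(s_is_k\mid s_is_j=-1).$$
Since $s_js_k=(s_is_j)(s_is_k)$, the true values $\gamma_{ik},\gamma_{jk}$ are given by (5) with $\gamma_{ij},u,v$ in place of $\gamma_+,\hat u,\hat v$. As $|\gamma_{ij}-\gamma_+|\le\eta$, the stock $k$ can be bad only if $|\hat u-u|>\eta$ or $|\hat v-v|>\eta$.

Condition on $U$ and on all products $s_i(t)s_j(t)$. This determines whether $A_{ij}$ occurs. On $A_{ij}$, for large $n$, each of $\hat u,\hat v$ is a mean of at least $(1-|\gamma_0|)n/4$ conditionally independent signs, with expectation $u$ or $v$ respectively. By Hoeffding's inequality, the conditional probability that $k$ is bad is at most
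$$4\exp\big(-(1-|\gamma_0|)n\eta^2/8\big)\to0.$$
It remains to note that $P(A_{ij})=O(\varepsilon_n)$, by monotonicity and Lemma 1(b). ∎

## 6. Optimality of the decision procedures

The lower bounds use *block markets*. Split the stocks into $r$ groups of sizes as equal as possible. Let $Y\in\{-1,1\}^r$ have the same distribution as $-Y$, and let $W_1,\dots,W_N$ be independent standard normal variables, independent of $Y$. For a stock $i$ in group $k$ put $X_i=Y_k|W_i|$.

Pairs inside a group have $\gamma_{ij}=1$. For each of the $t_r(N)$ other pairs, the observations of $(X_i,X_j)$ amount to the sequence $y(t)=s_i(t)s_j(t)$ together with independent noise of known distribution.

We begin with the limit of what pairwise procedures can achieve.

**Theorem 1.** *Assume (A).*

*(i) If $\gamma_0\ge0$, then $\mathcal R^{pair}\sim\binom N2\varepsilon_n$.*

*(ii) If $r\ge2$ is even and $-\frac1{r-1}<\gamma_0<-\frac1{r+1}$, then $\mathcal R^{pair}\sim t_r(N)\varepsilon_n$.*

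*In both cases $\delta^0$ attains this value asymptotically.*

**Proof.** First we prove the lower bounds. Let $r$ be even, with $\gamma_-\ge-1/(r-1)$. The uniform distribution on sign vectors with zero sum has $EY_kY_l=-1/(r-1)$ for $k\ne l$. The uniform distribution on the two constant vectors has $EY_kY_l=1$. Mixing them gives two block markets in $\mathcal P$, one with all similarities between groups equal to $\gamma_-$ and one with all equal to $\gamma_+$.

For a pairwise procedure, (1) applies to each pair from different groups. Summing gives $\mathcal R^{pair}\ge t_r(N)\varepsilon_n$. This is the lower bound in (ii). In case (i), every fixed even $r$ is allowed for large $n$, and $t_r(N)\ge(1-1/r)\binom N2$.

Second we bound the risk of $\delta^0$. Case (i) follows from $R_{ij}\le\varepsilon_n$. In case (ii), suppose that $B$ contains a clique of size $r+1$. The sum of its signs is odd, so
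$$1\le E\Big(\sum s_i\Big)^2\le(r+1)+r(r+1)(\gamma_++\eta_0).$$
This gives $\gamma_++\eta_0\ge-1/(r+1)$, which is false for large $n$. By Turán's theorem, $B$ has at most $t_r(N)$ edges. By (7), the risk is at most $(t_r(N)+o(N^2))\varepsilon_n$. ∎

The next theorem is the main result.

**Theorem 2.** *(i) For all $n$, $N$ and $\Delta$,*
$$\lfloor N^2/4\rfloor\,\varepsilon_n\ \le\ \mathcal R\ \le\ \mathcal R^{pair}\ \le\ \binom N2\varepsilon_n .$$
*In particular, $\mathcal R^{pair}<2\mathcal R$.*

*(ii) Under (A) and (B),*
$$\mathcal R\le(1+o(1))\frac{N^2}4\,\varepsilon_n .$$
*The procedure $\delta^V$ achieves this bound if $L=L_n\to\infty$ slowly enough.*

*(iii) If (A) holds and either $\gamma_0>0$ or $\gamma_0<-1/3$, then*
$$\mathcal R\sim\lfloor N^2/4\rfloor\,\varepsilon_n .$$

**Proof.** The three statements are proved in turn.

*First step: the lower bound.* Take the block markets with $r=2$ and $EY_1Y_2=\gamma_\pm$. Here the whole sample amounts to the sequence $y(t)=Y_1(t)Y_2(t)$ and independent noise. So (1) applies to each of the $\lfloor N^2/4\rfloor$ pairs from different groups, for any procedure. The last inequality in (i) is given by $\delta^0$.

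*Second step: the risk of $\delta^V$.* Fix $L$. Let $P\in\mathcal P$, and let $d_i$ be the degree of $i$ in the critical graph $B$. We claim that
$$R_{ij}\le\Big(\frac N{\theta(d_i+d_j)}+o(1)\Big)\varepsilon_n\quad\text{for }(i,j)\in B. \tag{9}$$

Take $(i,j)\in B_+$, and let $Z$ be the number of bad stocks. By Markov's inequality and Lemma 2(b),
$$P\Big(A_{ij}\cap\Big\{Z>\frac{(1-\theta)N}2\Big\}\Big)\le\frac2{(1-\theta)N}\sum_{k\ne i,j}P(A_{ij}\cap\{k\text{ is bad}\})=o(\varepsilon_n).$$
This bound is uniform in $N$. So it suffices to consider errors on the event where $A_{ij}$ occurs and $Z\le(1-\theta)N/2$.

For $k\ne i,j$, let $\kappa_k\in\{-1,0,1\}$ be the contribution of $k$ to $\tau_{ij}$. Let $\nu_k$ be the number of the pairs $(i,k)$, $(j,k)$ that belong to $B$. If $k$ is not bad, then
$$\nu_k\le1+\kappa_k. \tag{10}$$
There are three cases.

- If $\nu_k=2$, both $g_i^+$ and $g_j^+$ are within $3\eta$ of $\{\gamma_-,\gamma_+\}$. So $k$ supports $+$, and by Lemma 2(a) it does not support $-$.
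- If $\nu_k=1$, at least one of $g_i^+,g_j^+$ is within $3\eta$ of $\{\gamma_-,\gamma_+\}$. By Lemma 2(a), $k$ does not support $-$.
- If $\nu_k=0$, the inequality is trivial.

For a bad stock we use $\nu_k\le3+\kappa_k$. Summing over $k$ gives
$$d_i+d_j=2+\sum_k\nu_k\le N+\tau_{ij}+2Z. \tag{11}$$
This takes the place of the inequality $d_i+d_j\le N$, which holds on the edges of a graph without triangles.

Put $x=\theta\tau_{ij}/N$. By (11) and the bound on $Z$,
$$1+x\ge\frac{\theta(d_i+d_j)}N+(1-\theta)^2 .$$
Therefore (6) gives
$$e^{z_{ij}}=\frac{\sqrt{1-x^2}}{1+x}\le\frac N{\theta(d_i+d_j)}.$$
So, on the event considered, an error implies $T_{ij}\le c_n+hz^*$, where
$$z^*=\min\Big\{L,\ \ln\frac N{\theta(d_i+d_j)}\Big\}\in[-\ln2,L].$$
The number $z^*$ is not random. Hence $R_{ij}\le F_+(c_n+hz^*)+o(\varepsilon_n)$, and Lemma 1(b) gives (9). For $(i,j)\in B_-$, repeat the argument with $-\kappa_k,-\tau_{ij},-z_{ij}$ and $F_-$.

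By the inequality between the arithmetic and harmonic means,
$$\sum_{(i,j)\in B}\frac1{d_i+d_j}\le\frac14\sum_{(i,j)\in B}\Big(\frac1{d_i}+\frac1{d_j}\Big)\le\frac N4 .$$
Together with (7) and (9), this gives
$$\sup_{P\in\mathcal P}Risk(P,\delta^V)\le\Big(\frac1{\tanh L}+o(1)\Big)\frac{N^2}4\varepsilon_n. \tag{12}$$
Since (12) holds for each fixed $L$, statement (ii) follows by letting $L_n\to\infty$ slowly enough.

*Third step: the integer part.* For $\gamma_0<-1/3$, apply Theorem 1(ii) with $r=2$. Now let $\gamma_0>0$. Fix $L$ and $N_0\ge2$, and use $\delta^R$ for $N\le N_0$.

Take $(i,j)\in B_+$. By Lemma 2(b) and the union bound, it suffices to consider errors on $A_{ij}$ with no bad stock. All estimates $g^+$ are then within $2\eta$ of true similarities, which lie outside the indifference zone. So no stock refutes $+$, and $z_{ij}\le0$. It follows that $R_{ij}\le(1+o(1))\varepsilon_n$. The same bound holds on $B_-$.

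Call an edge of $B_+$ *protected* if it lies in a triangle of $B$ that has a second edge in $B_+$. Define protected edges of $B_-$ in the same way.

Suppose that $(i,j),(i,k)\in B_+$ and $(j,k)\in B$. On the event considered, $k$ supports $+$ and $|g_i^+-\gamma_+|\le3\eta$. By Lemma 2(a), $D_i$ is positive and
$$g_i^-=g_i^+-D_i\in[\gamma_-+7\eta,\ \gamma_+-7\eta].$$
Thus $k$ refutes $-$, and $z_{ij}=-L$. By Lemma 1(b), $R_{ij}\le(e^{-L}+o(1))\varepsilon_n$. For a protected edge of $B_-$, use $g_i^+=g_i^-+D_i$ to reach the same bound.

Every triangle of $B$ has two edges in $B_+$ or two edges in $B_-$. So the unprotected edges of $B$ contain no triangle, and by Mantel's theorem there are at most $\lfloor N^2/4\rfloor$ of them. Since $\binom N2\le2\lfloor N^2/4\rfloor$,
$$\sup_{P\in\mathcal P}Risk(P,\delta^R)\le(1+2e^{-L}+o(1))\lfloor N^2/4\rfloor\varepsilon_n,\qquad N\le N_0 .$$
For $N>N_0$, use (12) and $N^2/4\le\frac{N_0^2}{N_0^2-1}\lfloor N^2/4\rfloor$. Since $L$ and $N_0$ are arbitrary, (iii) follows. ∎

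Condition (B) cannot be dropped, and the power of $\Delta$ in it is sharp.

**Theorem 3.** *If $\gamma_0=0$ and $n\Delta^4\to0$, then $\mathcal R\sim\binom N2\varepsilon_n$. In this case $\delta^0$ is asymptotically minimax among all procedures.*

**Proof.** Fix $r\ge2$, put $m=\binom r2$, and take $n$ so large that $m\Delta\le1/4$. For $\omega\in\{-1,1\}^m$ consider the block market in which $Y$ has the distribution
$$Q_\omega(Y)=2^{-r}\Big(1+\Delta\sum_{k<l}\omega_{kl}Y_kY_l\Big).$$
Then $EY_kY_l=\omega_{kl}\Delta$, so this market belongs to $\mathcal P$. As a prior, let the $\omega_{kl}$ be independent, each equal to $-1$ with probability $\lambda$.

Fix a pair of stocks from different groups $k,l$, and condition on all coordinates of $\omega$ except $\omega_{kl}$. Let $G(Y)$ be the sum in the definition of $Q_\omega$ with the term $(k,l)$ omitted. Given $Y_kY_l=y$, the vector $Y$ has density
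$$1+\frac{\Delta G(Y)}{1+\Delta\omega_{kl}y}$$
with respect to the uniform distribution on $\{Y_kY_l=y\}$. The two densities corresponding to $\omega_{kl}=\pm1$ are at least $2/3$ and differ by at most $3m\Delta^2$. So their chi-square divergence, and hence their Kullback–Leibler divergence, is at most $14m^2\Delta^4$.

Let $K_\pm(\cdot\mid y)$ be the conditional laws of $(Y(1),\dots,Y(n))$ given the whole sequence $y(t)=Y_k(t)Y_l(t)$. By Pinsker's inequality, their total variation distance is at most $3m\sqrt n\Delta^2$. Using the equality in (1), the Bayes risk of any test for this pair is at least
$$\sum_y\sum_Y\min\{\lambda a\,q_-(y)K_-(Y\mid y),\,(1-\lambda)b\,q_+(y)K_+(Y\mid y)\}\ge(1-3m\sqrt n\Delta^2)\varepsilon_n .$$
Summing over pairs gives $\mathcal R\ge(1-o(1))(1-1/r)\binom N2\varepsilon_n$. Since $r$ is arbitrary, the result follows from Theorem 2(i). ∎

**Remark.** For $\gamma_0>0$ and procedures that use only signs, Theorems 1(i) and 2(iii) also hold over the nonsingular Gaussian distributions in $\mathcal P$. The upper bounds are inherited. For the lower bounds put $\rho_\pm=\sin(\pi\gamma_\pm/2)$. In Theorem 1, use equicorrelated markets with correlation $\rho_\pm$. In Theorem 2, use two groups with correlation $\rho_\pm$ between them and $\rho'\in(\rho_+,1)$ inside them. As $\rho'\to1$ with $n$ and $N$ fixed, the law of the signs converges to that of the block market.

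## 7. Comparison with the Pearson correlation network

In this section $X$ is Gaussian with zero mean and unknown covariance matrix $\Sigma$. The variances are positive, and $\Sigma$ may be singular. Now $\gamma_{ij}$ is the Pearson correlation, and $T_{ij}$ is the sample correlation computed with the known zero means. The class $\mathcal P$ consists of these Gaussian distributions with no $\gamma_{ij}$ in $(\gamma_-,\gamma_+)$. The quantities $c_n,\varepsilon_n,\mathcal R,\mathcal R^{pair}$ are defined as before.

For $n\ge3$ and $|\gamma|<1$, the statistic $T$ has monotone likelihood ratio and density
$$f_\gamma(t)\propto(1-t^2)^{(n-3)/2}I_n(\gamma t),\qquad I_n(x)=\int_0^\infty(\cosh w-x)^{-n}dw, \tag{13}$$
see [14, Section 4.2] and [15, Chapters 5 and 6].

**Theorem 4.** *In this Gaussian model, assume (A) and $\gamma_0\ne0$. Then*
$$\lfloor N^2/4\rfloor\varepsilon_n\le\mathcal R\le(1+o(1))\frac{N^2}4\varepsilon_n .$$
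*If $\gamma_0>0$, then $\mathcal R\sim\lfloor N^2/4\rfloor\varepsilon_n$ and $\mathcal R^{pair}\sim\binom N2\varepsilon_n$. If $-\frac1{r-1}<\gamma_0<-\frac1r$ for an integer $r\ge2$, then $\mathcal R^{pair}\sim t_r(N)\varepsilon_n$.*

**Proof.** *First step: lower bounds.* Let $\gamma_-\ge-1/(r-1)$, and let $Y\in\mathbb R^r$ be Gaussian with unit variances and common correlation $\gamma_\pm$. For a stock $i$ in group $k$ put $X_i=e^{\mu_k}Y_k$. Give the parameters $\mu_k$ independent uniform priors on $[-J,J]$.

For the data of two groups, a sufficient statistic consists of $T$ and the logarithms of the two sample standard deviations. These logarithms are shifted by the corresponding $\mu_k$, while $T$ is unaffected. Let $J\to\infty$ with $n$ fixed. Under either hypothesis, the total variation distance between the law of the sufficient statistic and the product of $P_\pm$ with the uniform law on $[-J,J]^2$ tends to zero.

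By monotone likelihood ratio, $1\{T>c_n\}$ is Bayes among tests based on $T$, for a suitable $\lambda$. Hence every test based on two groups has Bayes risk at least $\varepsilon_n$, up to a term that vanishes as $J\to\infty$. As in Section 6, this gives $\mathcal R\ge\lfloor N^2/4\rfloor\varepsilon_n$ and $\mathcal R^{pair}\ge t_r(N)\varepsilon_n$.

*Second step: Lemma 1.* Put $\sigma^2=(1-\gamma_0^2)^2$, and keep the formulas for $\Lambda,h,\eta,\eta_0$. Our procedures will be scale invariant, so we may assume unit variances.

Consider three stocks, and let $S$ and $\Sigma$ be their sample and true second moment matrices. The set of possible $\Sigma$ is compact. Passing to convergent subsequences therefore makes all moderate deviation bounds below uniform.

For every $C>0$ there is $K$ such that $P(\|S-\Sigma\|>K\Delta)\le e^{-C\Lambda}$ for large $n$. Outside this event, Taylor's formula gives
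$$T_{kl}-\gamma_{kl}=\bar\xi_{kl}+O(\Delta^2),\qquad \xi_{kl}=X_kX_l-\tfrac12\gamma_{kl}(X_k^2+X_l^2). \tag{14}$$
Here $E\xi_{kl}=0$ and $\mathrm{Var}\,\xi_{kl}=(1-\gamma_{kl}^2)^2$. This proves (3), and hence Lemma 1(a). Since $\eta_0/\Delta$ has a positive limit, Lemma 1(c) follows from (3) and monotonicity.

By Laplace's method, $I_{n+1}(x)/I_n(x)=(1-x)^{-1}+O(1/n)$, locally uniformly for $|x|<1$. Since $I_n'=nI_{n+1}$, formula (13) gives, for $t$ and $\gamma$ near $\gamma_0$,
$$\frac d{dt}\ln f_\gamma(t)=\frac{n(\gamma-t)}{(1-t^2)(1-\gamma t)}+O(1).$$
This implies (4), and hence Lemma 1(b).

*Third step: Lemma 2.* Write $x=\gamma_{ij}$, $y=\gamma_{ik}$, $w=\gamma_{jk}$. By the formula for Gaussian fourth moments, the regression coefficient of $\xi_{ik}$ on $\xi_{ij}$ is
$$\beta(x,y,w)=\frac{w(1-x^2-y^2)-\frac12xy(1-x^2-y^2-w^2)}{(1-x^2)^2}.$$
The numerator is the classical Pearson–Filon covariance. By the Cauchy–Schwarz inequality, $|\beta|\le1/(1-x^2)$ for every correlation matrix. Replace (5) by
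$$g_i^\pm=T_{ik}+\beta(T_{ij},T_{ik},T_{jk})(\gamma_\pm-T_{ij}),$$
and define $g_j^\pm$ by exchanging $i$ and $j$. If $|T_{ij}|=1$, put $z_{ij}=0$.

Under the assumptions of Lemma 2(a), all three sample correlations equal $\gamma_0+O(\Delta)$. The sample correlation matrix is positive semidefinite, so this is impossible for large $n$ if $\gamma_0<-1/2$. Otherwise
$$\frac{D_l}\Delta\to2\beta(\gamma_0,\gamma_0,\gamma_0)=\frac{\gamma_0(2+3\gamma_0)}{(1+\gamma_0)^2}.$$
On $[-1/2,1]$ this function increases from $-1$ to $5/4$. It has the sign of $\gamma_0$ and modulus at least $|\gamma_0|$. Since $10\eta/\Delta\to|\gamma_0|/2$, we obtain (8) and the rest of Lemma 2(a).

For Lemma 2(b), take $(i,j)\in B_+$; the other case is the same. Choose $K$ for $C=1$, so that the event $\|S-\Sigma\|>K\Delta$ has probability $o(\varepsilon_n)$. Let $\beta$ be the true coefficient and put $\zeta=\xi_{ik}-\beta\xi_{ij}$. On $A_{ij}\cap\{\|S-\Sigma\|\le K\Delta\}$, expansion (14) gives
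$$\bar\xi_{ij}\le-(1-o(1))\Delta,\qquad g_i^+-\gamma_{ik}=\bar\zeta+\beta(\gamma_+-\gamma_{ij})+O(\Delta^2).$$
We have $|\beta(\gamma_+-\gamma_{ij})|\le\eta_0/(1-\gamma_{ij}^2)=(1+o(1))\eta$. So for large $n$, the inequality $|g_i^+-\gamma_{ik}|>2\eta$ implies $|\bar\zeta|\ge|\gamma_0|\Delta/40$.

The variable $\zeta$ is uncorrelated with $\xi_{ij}$ and has variance at most one. By moderate deviations for the pair $(\xi_{ij},\zeta)$, the two deviations occur together with probability at most
$$\exp\Big(-(1+o(1))\frac{n\Delta^2}2\Big(\frac1{\sigma^2}+\frac{\gamma_0^2}{1600}\Big)\Big)=o(\varepsilon_n).$$
The same bound holds for $g_j^+$. This proves Lemma 2(b).

The analysis of $\delta^V$ and $\delta^R$ in Section 6 used only Lemmas 1 and 2 and monotonicity, so it applies unchanged. Finally, consider $\delta^0$, which has $R_{ij}\le\varepsilon_n$. A clique of size $r+1$ in $B$ would give
$$0\le\mathrm{Var}\sum X_i\le(r+1)\big(1+r(\gamma_++\eta_0)\big).$$
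If $\gamma_0<-1/r$, this fails for large $n$. Turán's theorem and (7) complete the proof. ∎

## 8. Concluding remarks

With an indifference zone and equal loss weights for all pairs, no procedure can halve the maximal risk of the suitably calibrated pairwise sign tests of [4]. The factor two is sharp. Under (A), as both $n$ and $N$ tend to infinity, Theorems 1–3 give the following limits in the sign similarity network.

| Threshold | Limit of $\mathcal R^{pair}/\mathcal R$ |
|---|---|
| $0<p_0<1/3$ | $1$ |
| $1/3<p_0<2/5$ | $3/2$ |
| $\frac{r-2}{2(r-1)}<p_0<\frac r{2(r+1)}$, $r$ even | $2-2/r$ |
| $p_0=1/2$, $n\Delta^4\to0$ | $1$ |
| $p_0=1/2$, $n\Delta^4\to\infty$ | $2$ |
| $1/2<p_0<1$ | $2$ |

For the market size $N=30$ used in [4] and any $p_0>1/2$, the ratio tends to $435/225\approx1.93$.

These results concern the maximal risk. The new procedures need not improve on pairwise tests at every distribution, and they do not change the exponential rate of $\varepsilon_n$.

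Several cases are not settled here. For odd $N$, the minimax constant is located only in an interval of length $1/4$ when $1/3\le p_0\le1/2$ (under (B)), and likewise for Pearson thresholds in $[-1/2,0)$. We have not found the pairwise constant at the endpoints of the threshold intervals in Theorems 1(ii) and 4. We have also not treated the window in which $p_0=1/2$ and $n\Delta^4$ has a finite positive limit, or the zero threshold in the Pearson network.
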